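\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
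\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\tnew}{\underline{\mathbf{t}}^{M+1}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the node recursion for linear regression over graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression over graphs predicts a smooth graph signal from an arbitrary input. Venkitaraman, Chatterjee and Wahlberg showed that its optimal coefficients can be updated recursively when a node joins the graph. Their proof inverts a block matrix through a Schur complement and then applies the Woodbury formula. We give a short proof that needs neither step. Because the columns of a graph-Laplacian sum to zero, the regression matrix can be moved past the incidence matrix of the incoming edges, and the recursion then follows from one multiplication. The proof expresses all the weights through a single gain matrix, and it holds whenever the regression problem has a unique solution. This includes sparsely attached nodes and rank-deficient features, for which an inverse used in the original proof does not exist.
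\end{abstract}

\noindent\textbf{Index Terms:} Linear regression, expanding graphs, graph-Laplacian, incidence matrix, recursive least squares.

\section{Introduction}
Many networks on which signals are measured keep growing after a model has been trained on them. A new node brings its own data, and its edges also change the best model at the nodes already present. One would like to describe this change exactly, in terms of the trained model and the new data. We consider this question for linear regression over graphs (LRG), which was introduced by Venkitaraman, Chatterjee and H\"andel \cite{lrg}.

LRG predicts a signal $\mathbf{y}\in\mathbb{R}^M$ over a graph of $M$ nodes from an input $\mathbf{x}$ as
\[
\mathbf{y}=\W^\top\boldsymbol{\phi}(\mathbf{x}),\qquad \W\in\mathbb{R}^{K\times M},
\]
where $\boldsymbol{\phi}$ is a fixed feature map with values in $\mathbb{R}^K$. For training pairs $(\mathbf{x}_n,\mathbf{t}_n)$, $1\le n\le N$, the optimal coefficient matrix $\hat{\W}$ minimizes
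\begin{equation}\label{eq:cost}
C(\W)=\sum_{n=1}^N\|\mathbf{t}_n-\mathbf{y}_n\|_2^2+\alpha\|\W\|_F^2+\beta\sum_{n=1}^N\mathbf{y}_n^\top\bL\mathbf{y}_n,
\qquad \mathbf{y}_n=\W^\top\boldsymbol{\phi}(\mathbf{x}_n),
\end{equation}
where $\alpha,\beta\ge0$ and $\bL$ is the graph-Laplacian.

Venkitaraman, Chatterjee and Wahlberg \cite[Proposition 1]{nrlrg} found a recursion that updates $\hat{\W}$ when a node arrives, and called it node-recursive LRG (NR-LRG). The recursion is their result. Our contributions concern its proof:
\begin{itemize}
\item We derive the recursion, and the accompanying recursion for the inverse regression matrix, from the identity $\one^\top\bL=\zero$. No matrix inversion formula is used.
\item We obtain simpler expressions for the same weights. They require one new inverse per node and are valid for every attachment of the node.
\end{itemize}

\subsection{Literature survey}
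The proof in \cite{nrlrg} is the only earlier proof of the recursion that we know of. It inverts the enlarged regression matrix by blocks, writes the Schur complement as a perturbation of the old regression matrix, and inverts this by the Woodbury formula (see \cite{hager} for both tools). Other studies of incoming nodes treat different estimators. Shen et al.\ \cite{shen} use random features. Das and Isufi \cite{das} and Gao et al.\ \cite{gao} learn graph filters over expanding graphs. Haghir Chehreghani \cite{dynreg} updates a least squares solution built on a matrix embedding of the graph.

The ingredients of our proof are familiar from other settings. Khoa and Chawla \cite{khoa} describe the insertion of a node through the incidence matrix of its edges, and Ranjan et al.\ \cite{ranjan} update the Laplacian pseudo-inverse edge by edge. Moving a Laplacian past the incidence matrix of a spanning tree is the idea behind the edge Laplacian of Zelazo and Mesbahi \cite{zelazo}. We apply it to the star centred at the incoming node. The resulting update has the usual gain form of recursive least squares \cite{hager}.

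\subsection{Graph signal processing}
Graphs are undirected and have no self-loops, with edge weights $a_{ij}=a_{ji}\ge0$. In terms of the standard basis vectors $\be_i$, the graph-Laplacian is
\begin{equation}\label{eq:lap}
\bL=\sum_{i<j}a_{ij}(\be_i-\be_j)(\be_i-\be_j)^\top .
\end{equation}
It is symmetric and positive semidefinite, and $\one^\top\bL=\zero$ for the all-ones vector $\one$.

\subsection{Linear regression over graphs}
Let $\bPhi\in\mathbb{R}^{N\times K}$ and $\T\in\mathbb{R}^{N\times M}$ have rows $\boldsymbol{\phi}(\mathbf{x}_n)^\top$ and $\mathbf{t}_n^\top$. With $\otimes$ denoting the Kronecker product, put
\[
\G=\bPhi^\top\bPhi,\qquad \R=\G+\alpha\I_K,\qquad \F=\I_M\otimes\R+\beta\,\bL\otimes\G .
\]
We call $\F$ the regression matrix. Let $\w=\vect(\W)$ stack the columns of $\W$, one for each node. Expanding \eqref{eq:cost} gives $C=\w^\top\F\w-2\w^\top\vect(\bPhi^\top\T)+\|\T\|_F^2$.

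We assume that $\R$ is invertible, that is, $\alpha>0$ or $\bPhi$ has rank $K$. Then $\F\succeq\I_M\otimes\R\succ0$ for every graph, and the unique minimizer of $C$ is determined by
\begin{equation}\label{eq:normal}
\F\vect(\hat{\W})=\vect(\bPhi^\top\T).
\end{equation}
The assumption is needed for $\hat{\W}$ to be well defined, since $\R\mathbf{u}=\zero$ implies $\F(\one\otimes\mathbf{u})=\zero$.

\section{The Node Recursion for Linear Regression over Graphs}
Let the graph $\mathcal{G}_{M+1}$ arise from $\mathcal{G}_M$ by adding a node, joined to the old nodes with weights $\ba_{M+1}\in\mathbb{R}^M_{\ge0}$. Let $\tnew\in\mathbb{R}^N$ hold the training targets at this node, so that $\T_{M+1}=[\T_M\ \ \tnew]$. Subscripts $M$ and $M+1$ indicate the graph, and we write $\hat{\w}_M=\vect(\hat{\W}_M)$ and $\Q_M=\F_M^{-1}$. Define
\begin{equation}\label{eq:defs}
\J=\one_M\otimes\I_K,\qquad
\E=\beta\diag(\ba_{M+1})\otimes\G,\qquad
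\bS=\F_M+\E(\I_{MK}+\J\J^\top).
\end{equation}

\begin{proposition}\label{prop:main}
The matrix $\bS$ is invertible. With the weights
\begin{equation}\label{eq:weights}
\brho_M=\bS^{-1}\E,\qquad
\m_{M+1}=\brho_M\J\R^{-1},\qquad
\n_{M+1}=\R^{-1}-\J^\top\m_{M+1},
\end{equation}
the optimal coefficients satisfy
\begin{equation}\label{eq:rec}
\hat{\w}_{M+1}=
\begin{bmatrix}
(\I_{MK}-\brho_M)\,\hat{\w}_M+\m_{M+1}\bPhi^\top\tnew\\[2pt]
\m_{M+1}^\top\F_M\,\hat{\w}_M+\n_{M+1}\bPhi^\top\tnew
\end{bmatrix},
\end{equation}
and the inverse regression matrices satisfy
\begin{equation}\label{eq:Q}
\Q_{M+1}=
\begin{bmatrix}
(\I_{MK}-\brho_M)\Q_M&\m_{M+1}\\
\m_{M+1}^\top&\n_{M+1}
\end{bmatrix}.
\end{equation}
The weights do not involve the targets. For given $\mathcal{G}_M$, $\alpha$ and $\beta$, they are functions of $\ba_{M+1}$ and $\bPhi$ alone.
\end{proposition}

\noindent The proof is in Section~\ref{sec:proof}. Equation \eqref{eq:rec} is Proposition 1 of \cite{nrlrg}, and \eqref{eq:Q} is the update of $\Q_M$ in the algorithm given there. Since \eqref{eq:Q} determines $\brho_M$, $\m_{M+1}$ and $\n_{M+1}$ uniquely, \eqref{eq:weights} describes the same weights as \cite{nrlrg}, apart from two slips in the printed formulas that we point out in Section~\ref{sec:disc}.

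The proof also shows what the recursion does. Let $\bv=\R^{-1}\bPhi^\top\tnew$ be the ridge regression solution of the new node on its own. Then
\begin{equation}\label{eq:innov}
\hat{\w}_{M+1}=\begin{bmatrix}\hat{\w}_M-\bdelta\\ \bv+\J^\top\bdelta\end{bmatrix},
\qquad \bdelta=\brho_M(\hat{\w}_M-\J\bv).
\end{equation}
Thus the old nodes are corrected by the gain $\brho_M$ applied to their disagreement with $\bv$, and the new node receives the sum of what they give up. Algorithm~\ref{alg} uses this form. For an isolated node $\E=\zero$ and hence $\brho_M=\zero$, which recovers \cite[Corollary 1]{nrlrg}:

\begin{corollary}\label{cor}
If $\ba_{M+1}=\zero$, then $\hat{\W}_{M+1}=\big[\,\hat{\W}_M\ \ \ (\bPhi^\top\bPhi+\alpha\I_K)^{-1}\bPhi^\top\tnew\,\big]$.
\end{corollary}

\subsection{The role of the hyperparameters $\alpha$ and $\beta$}
As in \cite{nrlrg}, the same $\alpha$ and $\beta$ are used for both graphs. If they stay fixed as the graph grows, then by induction Algorithm~\ref{alg} returns the batch solution \eqref{eq:normal} at every size, in exact arithmetic.

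\begin{algorithm}[t]
\caption{NR-LRG with a single gain}\label{alg}
\begin{algorithmic}[1]
\State Compute $\R^{-1}$ and $\F_{M_0}$, and solve \eqref{eq:normal} for $\hat{\w}_{M_0}$
\For{$M=M_0,\dots,M_{\max}-1$}
\State Form $\J,\E,\bS$ by \eqref{eq:defs}, and set $\bv=\R^{-1}\bPhi^\top\tnew$
\State Solve $\bS\bdelta=\E(\hat{\w}_M-\J\bv)$ for $\bdelta$
\State Obtain $\hat{\w}_{M+1}$ from \eqref{eq:innov} and $\F_{M+1}$ from \eqref{eq:split}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Example}\label{sec:ex}
Take $K=N=1$, $\bPhi=1$, $\alpha=0$ and $\beta=1$. Let $\mathcal{G}_2$ be one edge of unit weight, and attach a third node with $\ba_3=[1\ \ 0]^\top$. Then
\[
\F_2=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
\bS=\begin{bmatrix}4&0\\-1&2\end{bmatrix},\quad
\brho_2=\frac18\begin{bmatrix}2&0\\1&0\end{bmatrix},\quad
\m_3=\frac18\begin{bmatrix}2\\1\end{bmatrix},\quad
\n_3=\frac58 .
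\]
For targets $3$, $0$ and $10$ at the three nodes, $\hat{\w}_2=[2\ \ 1]^\top$, $\bv=10$ and $\bdelta=[-2\ \ {-1}]^\top$. Both \eqref{eq:rec} and \eqref{eq:innov} give $\hat{\w}_3=[4\ \ 2\ \ 7]^\top$. This is the batch solution, because
\[
\F_3\hat{\w}_3=\begin{bmatrix}3&-1&-1\\-1&2&0\\-1&0&2\end{bmatrix}\begin{bmatrix}4\\2\\7\end{bmatrix}=\begin{bmatrix}3\\0\\10\end{bmatrix}.
\]

\section{Discussion and Conclusions}\label{sec:disc}
We have obtained NR-LRG from the zero column sums of the Laplacian. The derivation in \cite{nrlrg} does not exploit this property when it inverts $\F_{M+1}$. It goes through the auxiliary matrices
\[
\bc=-\E\J,\qquad \bd=\R+\J^\top\E\J,\qquad \h=\E-\bc\bd^{-1}\bc^\top,\qquad \z=(\F_M+\h)^{-1},
\]
and arrives at $\brho_M=\Q_M(\h^{-1}+\Q_M)^{-1}$. This involves three nested new inverses, where \eqref{eq:weights} has one. Moreover, $\h$ is singular if some entry of $\ba_{M+1}$ is zero, since a block row of $\h$ then vanishes. It is also singular if $\G$ is, for instance when $N<K$, since $\G\mathbf{u}=\zero$ implies $\h(\be_1\otimes\mathbf{u})=\zero$. Our proof never forms $\h$, and these cases need no separate treatment.

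For comparison, the expressions of \cite{nrlrg} can be recovered from Proposition~\ref{prop:main}. We have $\F_{M+1}=\left[\begin{smallmatrix}\F_M+\E&\bc\\ \bc^\top&\bd\end{smallmatrix}\right]$. Reading $\Q_{M+1}\F_{M+1}=\I$ block by block gives $(\I-\brho_M)\Q_M=\z$ and
\[
\m_{M+1}=-\z\bc\bd^{-1},\qquad
\n_{M+1}=\bd^{-1}+\bd^{-1}\bc^\top\z\bc\bd^{-1},\qquad
\brho_M=\I-\z\F_M=\z\h .
\]
When $\h$ is invertible, it follows that $\brho_M(\h^{-1}+\Q_M)=\z(\F_M+\h)\Q_M=\Q_M$, which is their formula for the gain. The arXiv version of \cite{nrlrg} prints a minus sign in $\n_{M+1}$, and $\h\z$ in place of $\z\h$. In the example of Section~\ref{sec:ex} these would give $3/8$ instead of $5/8$, and $\brho_2^\top$ instead of $\brho_2$. Neither slip affects the form of the recursion.

The simplification lies in the proof and in the formulas. The matrix $\bS$ has the same size as $\h$, and we do not claim a lower order of computational cost.

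\section{Proof of Proposition 1}\label{sec:proof}
Let
\[
\F_\circ=\begin{bmatrix}\F_M&\zero\\ \zero&\R\end{bmatrix},\qquad
\bP=\begin{bmatrix}\I_{MK}\\ -\J^\top\end{bmatrix}.
\]
Here $\F_\circ$ is the regression matrix of $\mathcal{G}_M$ together with an isolated new node. The $i$th block column of $\bP$ is $(\be_i-\be_{M+1})\otimes\I_K$, so by \eqref{eq:lap}, adding the new edges gives
\begin{equation}\label{eq:split}
\F_{M+1}=\F_\circ+\bP\E\bP^\top .
\end{equation}
Since $\one^\top\bL_M=\zero$, we have $\J^\top\F_M=\one^\top\otimes\R=\R\J^\top$, that is, $\F_\circ\bP=\bP\F_M$. Multiplying \eqref{eq:split} on the right by $\bP$ therefore yields
\begin{equation}\label{eq:key}
\F_{M+1}\bP=\bP(\F_M+\E\bP^\top\bP)=\bP\bS .
\end{equation}
The left side has full column rank, so the square matrix $\bS$ is invertible.

\subsection{Reading off the recursions}
By \eqref{eq:key}, the relation $\bS\brho_M=\E$, and \eqref{eq:split},
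\[
\F_{M+1}(\I-\bP\brho_M\bP^\top)=\F_{M+1}-\bP\E\bP^\top=\F_\circ .
\]
Hence
\begin{equation}\label{eq:final}
\Q_{M+1}=(\I-\bP\brho_M\bP^\top)\F_\circ^{-1}
=\begin{bmatrix}
(\I-\brho_M)\Q_M&\brho_M\J\R^{-1}\\
\J^\top\brho_M\Q_M&\R^{-1}-\J^\top\brho_M\J\R^{-1}
\end{bmatrix}.
\end{equation}
The right-hand blocks are $\m_{M+1}$ and $\n_{M+1}$, and the lower left block is $\m_{M+1}^\top$ because $\Q_{M+1}$ is symmetric. This proves \eqref{eq:Q}. Finally, \eqref{eq:normal} for the two graphs gives
\[
\hat{\w}_{M+1}=\Q_{M+1}\begin{bmatrix}\F_M\hat{\w}_M\\ \bPhi^\top\tnew\end{bmatrix}.
\]
Substituting \eqref{eq:Q} gives \eqref{eq:rec}, and substituting \eqref{eq:final} gives \eqref{eq:innov}. \qed

\end{document}
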